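\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\def\E{{\mathcal E}}
\def\eps{\varepsilon}
\def\F{\mathbb{F}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Positively Curved Hypergraph Expanders and a Sharp Spectral Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a large sparse hypergraph can expand when each hyperedge has curvature at least $K$, in the multi-marginal optimal transport sense of Asoodeh, Gao and Evans. For bounded-degree graphs, Salez showed that $K\geq 0$ rules out expansion. For hypergraphs whose degrees and hyperedge sizes are bounded by arbitrary constants, we prove that the infimum of the limiting second eigenvalue of the random walk is exactly $K^2$, for every $0\leq K<1$. Among $n$-uniform hypergraphs, bounded-degree expanders exist if and only if $K<(n-2)/(n-1)$. The optimal eigenvalue jumps from $1-2/n$ to $1$ at this threshold, and we compute it at every nonnegative multiple of $1/(n-1)$ below the threshold.
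\end{abstract}

\section{Introduction}
Curvature is useful in network science because a local computation says something about the whole network. Ollivier's Ricci curvature \cite{Ollivier} is the standard example: a positive lower bound on the edges of a graph bounds its diameter. Milman and Naor asked whether bounded-degree expanders can have nonnegative curvature \cite[Problem T]{Survey}. Salez \cite{Salez} proved that they cannot, and M\"unch and Salez \cite{MS} gave a quantitative version for sparse Markov chains.

Asoodeh, Gao and Evans \cite{AGE} extended Ollivier's definition to hypergraphs. Informally, one starts a random walker at each vertex of a hyperedge, couples their first steps, and measures the cost of gathering all the walkers at one vertex. They computed this curvature for complete uniform hypergraphs, bounded it on hyperpaths, and compared the transport cost with the common neighbors of two vertices. It is natural to ask how far the analogy with graphs extends, and in particular what a lower bound on this curvature says about a large hypergraph.

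The global results obtained since then rest on pairwise comparisons. Diameter bounds hold for several curvatures attached to pairs of vertices of a hypergraph \cite{IKTU,Akamatsu,TZ}. Coupette, Dalleiger and Rieck \cite{CDR} placed the curvature of \cite{AGE} in one framework with the mean and the minimum of the pairwise curvatures in a hyperedge. Their diameter bound assumes that the normalized cost of a set dominates the Wasserstein distance of a farthest pair, which is automatic for the minimum but not for the curvature of \cite{AGE}. We know of no earlier work on how the latter constrains expansion.

This paper finds the exact constraint. Consider hypergraphs with $N\to\infty$ vertices, bounded degrees and bounded hyperedge sizes. If their curvature is at least $K\in[0,1)$, even just on average, then the second eigenvalue of the random walk satisfies
\[
\lambda\geq K^2-o(1).
\]
Conversely, for each $\eps>0$ we construct such hypergraphs with curvature at least $K$ on every hyperedge and $\lambda\leq K^2+\eps$; their degrees and hyperedge sizes depend on $K$ and $\eps$. When all hyperedges have a prescribed size $n$, the theorem of Salez reappears at curvature $(n-2)/(n-1)$ and no sooner. It does so abruptly, since spectral gaps arbitrarily close to $2/n$ occur at every smaller curvature. For $n=2$, this gives bounded-degree graphs with Ollivier curvature at least $-\eps$ and second eigenvalue at most $\eps$.

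Section~\ref{sec:main} fixes notation, states the main theorem and proves the lower bound. Section~\ref{sec:extremal} constructs hypergraphs that match it, and Section~\ref{sec:critical} treats the critical curvature. Section~\ref{sec:examples} improves the hyperpath bound of \cite{AGE} and shows that the threshold is the same for linear hypergraphs. Section~\ref{sec:conclusion} lists what remains open.

\section{Curvature and Expansion of Hypergraphs}
\label{sec:main}

\subsection{Notations}
Every hypergraph $H=(V,\E)$ is finite and connected, has no repeated hyperedges, and has $|E|\geq2$ for all $E\in\E$. It is \emph{$n$-uniform} if $|E|=n$ for all $E$, and \emph{linear} if two hyperedges share at most one vertex. We write $N=|V|$, $d_x$ for the number of hyperedges containing $x$, and $N(x)$ for the set of vertices $y\neq x$ that share a hyperedge with $x$. This adjacency defines the shortest-path distance $d(x,y)$ and the $L^1$-Wasserstein distance $W(\mu,\nu)$ on the set $\mathscr{P}(V)$ of probability measures.

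The random walk picks a hyperedge at the current vertex and then another vertex of that hyperedge, both uniformly. Thus $m_x(x)=0$ and
\[
m_x(y)=P(x,y)=\frac{1}{d_x}\sum_{E\ni x,y}\frac{1}{|E|-1},\qquad y\neq x.
\]
The matrix $P$ is reversible with respect to $\sigma(x)=d_x/\sum_y d_y$. We denote its second largest eigenvalue by $\lambda(H)$, and use $\lambda(Q)$ in the same way for a symmetric stochastic matrix $Q$.

A \emph{sparse family} is a sequence of hypergraphs $H_j$ with $N\to\infty$ whose degrees and hyperedge sizes are bounded by a constant, which may depend on the family. It is an \emph{expander family} if $\limsup_j\lambda(H_j)<1$.

\subsection{Graph Curvature and Ramanujan Graphs}
The Ollivier curvature of two adjacent vertices is $1-W(m_x,m_y)$. We will use the following consequence of its nonnegativity.

\begin{proposition}[{Total variation decay \cite[Theorem 4]{MS}}]\label{prop:MS}
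Let $L$ be an irreducible stochastic matrix on a finite set, with diagonal entries at least $1/2$ and smallest nonzero entry $L_{\min}$. Measure distance by the least number of transitions. If $W(L(x,\cdot),L(y,\cdot))\leq1$ whenever $L(x,y)>0$, then for all such $x,y$ and all integers $t\geq0$,
\[
\|L^t(x,\cdot)-L^t(y,\cdot)\|_{\mathrm{TV}}\leq\sqrt{\frac{10}{(t+1)L_{\min}}}.
\]
\end{proposition}

Our constructions start from the graphs of Lubotzky, Phillips and Sarnak. For a positive integer $a\equiv1\pmod4$, let $S_a$ be the set of integer quaternions $a_0+a_1\mathbf{i}+a_2\mathbf{j}+a_3\mathbf{k}$, taken up to sign, with norm $\sum a_i^2=a$, with $a_0$ odd and with $a_1,a_2,a_3$ even. By Jacobi's four-square theorem, $|S_a|$ is the sum of the divisors of $a$. Given a prime $q\equiv1\pmod4$ and $\iota\in\F_q$ with $\iota^2=-1$, the map
\begin{equation}\label{eq:quat}
a_0+a_1\mathbf{i}+a_2\mathbf{j}+a_3\mathbf{k}\longmapsto
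\begin{pmatrix}a_0+\iota a_1&a_2+\iota a_3\\-a_2+\iota a_3&a_0-\iota a_1\end{pmatrix}\in\mathrm{PGL}_2(\F_q)
\end{equation}
is multiplicative on quaternions of norm prime to $q$.

\begin{proposition}[Ramanujan graphs \cite{LPS}]\label{prop:LPS}
Let $p,q\equiv1\pmod4$ be primes such that $p$ is a square modulo $q$ and $q$ is sufficiently large in terms of $p$. Then \eqref{eq:quat} sends $S_p$ to a symmetric set of $p+1$ nonidentity elements of $\mathrm{PSL}_2(\F_q)$. The adjacency operator of the resulting Cayley graph has norm at most $2\sqrt p$ on functions of mean zero.
\end{proposition}

Given finitely many primes $p_1,\dots,p_k\equiv1\pmod4$, every large prime $q\equiv1\pmod{4p_1\cdots p_k}$ works for all of them, by quadratic reciprocity. There are infinitely many such $q$ by Dirichlet's theorem.

\subsection{Hypergraph Curvature}
\begin{definition}[\cite{AGE}]
For a hyperedge $E=\{x_1,\dots,x_n\}$, let
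\[
W(E)=\min\mathbb{E}\,c(X_1,\dots,X_n),\qquad c(\xi_1,\dots,\xi_n)=\min_{z\in V}\sum_{i=1}^n d(\xi_i,z),
\]
where the first minimum is over all couplings with $X_i\sim m_{x_i}$. The \emph{curvature} of $E$ is $\kappa(E)=1-W(E)/(n-1)$.
\end{definition}

For all $x,y\in E$ and $\nu\in\mathscr{P}(V)$ we have
\begin{equation}\label{eq:sandwich}
W(m_x,m_y)\leq W(E)\leq\sum_{v\in E}W(m_v,\nu).
\end{equation}
The first inequality holds because $c(\xi_1,\dots,\xi_n)\geq d(\xi_i,\xi_j)$. The second follows by gluing optimal couplings along $\nu$; it is one half of the barycenter formula \cite{CE,AGE}.

\begin{definition}[Optimal eigenvalue]
For $K\leq1$, let $\Lambda(K)$ be the infimum of $\limsup_j\lambda(H_j)$ over all sparse families in which every hyperedge has curvature at least $K$. Define $\Lambda_n(K)$ in the same way using only $n$-uniform hypergraphs. An empty infimum is taken to be $1$.
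\end{definition}

For $n\geq2$ and $1\leq r\leq n$, put
\begin{equation}\label{eq:nodes}
K_r=\frac{r-1}{n-1},\qquad \ell_r=\frac{r(r-1)}{n(n-1)}=K_r^2+\frac{K_r(1-K_r)}{n}.
\end{equation}
Let $\phi_n$ be the function on $(-\infty,1]$ that vanishes on $(-\infty,0]$ and interpolates linearly between the points $(K_r,\ell_r)$. Its slope on $[K_r,K_{r+1}]$ is $2r/n$, so it is convex and nondecreasing. Since $\ell_r\geq K_r^2$, we have $\phi_n(K)\geq K_+^2$, where $K_+=\max\{K,0\}$.

\begin{theorem}\label{thm:main}
The following statements hold, with $n\geq 2$.
\begin{itemize}
\item[(i)] $\Lambda(K)=K^2$ for every $0\leq K<1$.
\item[(ii)] $\Lambda_n(K)\geq\phi_n(K)$ for every $K\leq1$, and $\Lambda_n(K_r)=\ell_r$ for $1\leq r\leq n-2$.
\item[(iii)] $\Lambda_n(K)=1$ for $K\geq\frac{n-2}{n-1}$. For $K<\frac{n-2}{n-1}$ we have $\Lambda_n(K)\leq1-\frac2n$, and $\Lambda_n(K)\to1-\frac2n$ as $K\uparrow\frac{n-2}{n-1}$.
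\end{itemize}
\end{theorem}

We prove the lower bounds in (i) and (ii) next. The matching upper bounds are in Section~\ref{sec:extremal}, and (iii) is proved in Section~\ref{sec:critical}.

\subsection{Common Neighbors and the Second Eigenvalue}
On graphs, curvature is at most the proportion of common neighbors \cite{JL}. Theorem~1 of \cite{AGE} extends this to the estimate $W(E)\geq1-m_x(N(x)\cap N(y))$ for distinct $x,y\in E$. Its right side never exceeds $1$, so it cannot show that a hyperedge has curvature below $(n-2)/(n-1)$. To do better we use all pairs at once. Define the \emph{overlaps}
\[
\omega(x,y)=\sum_{z\in V}\min\{m_x(z),m_y(z)\},\qquad
\omega(E)=\frac{1}{|E|(|E|-1)}\sum_{\substack{x,y\in E\\x\neq y}}\omega(x,y),
\]
and note that $\omega(x,y)\leq m_x(N(x)\cap N(y))$.

\begin{theorem}\label{thm:overlap}
Every hyperedge $E$ of size $n$ satisfies $\phi_n(\kappa(E))\leq\omega(E)$. In particular, $\kappa(E)\leq\sqrt{\omega(E)}$.
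\end{theorem}
\begin{proof}
Take an optimal coupling $(X_1,\dots,X_n)$, and let $R$ be the largest number of walkers that occupy one vertex. Gathering the walkers moves at least $n-R$ of them. Hence $W(E)\geq n-\mathbb{E}R$, that is, $\kappa(E)\leq\mathbb{E}K_R$. At least $R(R-1)$ ordered pairs of walkers coincide, while $\Pr(X_i=X_j)\leq\omega(x_i,x_j)$. Jensen's inequality now gives
\[
\omega(E)\geq\mathbb{E}\,\ell_R=\mathbb{E}\,\phi_n(K_R)\geq\phi_n(\mathbb{E}K_R)\geq\phi_n(\kappa(E)).\qedhere
\]
\end{proof}

To pass from overlaps to the spectrum we use level sets, as in the $L^1$ Cheeger inequality of \cite[Section 3.1]{MS}.

\begin{lemma}\label{lem:level}
Let $A$ be a stochastic matrix on $V$, and let $\tau=\max_z\sigma(\{x:A(x,z)>0\})$. Then
\[
\sum_{x,y}\sigma(x)P(x,y)\sum_z\min\{A(x,z),A(y,z)\}\leq\lambda(H)+2\tau.
\]
\end{lemma}
\begin{proof}
For $S\subseteq V$, split $1_S$ into its mean and a function of mean zero. Since $\lambda(H)\geq-1$,
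\[
\langle1_S,P1_S\rangle_\sigma\leq\sigma(S)^2+\lambda(H)\big(\sigma(S)-\sigma(S)^2\big)\leq\sigma(S)\big(\lambda(H)+2\sigma(S)\big).
\]
Apply this to $S_{z,t}=\{x:A(x,z)>t\}$, which has measure at most $\tau$, then integrate over $t\in(0,1)$ and sum over $z$. The left side becomes the sum in the statement, and
\[
\sum_z\int_0^1\sigma(S_{z,t})\,\mathrm{d}t=\sum_{x,z}\sigma(x)A(x,z)=1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $H$ has degrees at most $\Delta$ and hyperedge sizes at most $n$, and let $\bar\kappa=\sum_E|E|\kappa(E)/\sum_E|E|$. Then
\[
\lambda(H)\geq\bar\kappa_+^2-\frac{2n\Delta^2}{N}.
\]
If $H$ is $n$-uniform, $\bar\kappa_+^2$ may be replaced by $\phi_n(\bar\kappa)$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:level} with $A=P$. A vertex has at most $n\Delta$ neighbors, each of $\sigma$-mass at most $\Delta/N$, so $\tau\leq n\Delta^2/N$. From the definitions of $P$ and $\sigma$,
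\begin{equation}\label{eq:meanoverlap}
\frac{\sum_E|E|\,\omega(E)}{\sum_E|E|}=\sum_{x,y}\sigma(x)P(x,y)\,\omega(x,y)\leq\lambda(H)+\frac{2n\Delta^2}{N}.
\end{equation}
Insert Theorem~\ref{thm:overlap}, and apply Jensen's inequality to $K\mapsto K_+^2$ or to $\phi_n$.
\end{proof}

Letting $N\to\infty$ yields $\Lambda(K)\geq K_+^2$ and $\Lambda_n(K)\geq\phi_n(K)$.

\begin{remark}[Pairwise curvatures]
Since $1-W(m_x,m_y)\leq\omega(x,y)$, the mean pairwise curvature of a hyperedge, studied in \cite{CDR}, is at most $\omega(E)$. By \eqref{eq:meanoverlap}, a lower bound $K$ on that curvature forces $\lambda\geq K-o(1)$ in a sparse family. For $0<K<1$, the multi-marginal curvature therefore permits strictly better expansion.
\end{remark}

\section{Extremal Uniform Hypergraphs}
\label{sec:extremal}
The proof of Theorem~\ref{thm:overlap} suggests what an extremal hyperedge looks like: $r$ of its walkers land on one vertex, and the other $n-r$ land on distinct neighbors of that vertex. We first arrange this with weighted tuples in which a vertex may be repeated, and then remove the weights and the repetitions.

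\begin{definition}[Pattern]
Let $C$ be a positive integer. An \emph{$n$-pattern of height $C$} on a finite set $U$ is an exchangeable random vector $Y=(Y_1,\dots,Y_n)\in U^n$ with the following properties:
\begin{itemize}
\item $Y_1$ is uniform on $U$;
\item $w(\mathbf{u})=C|U|\Pr(Y=\mathbf{u})$ is an integer for every $\mathbf{u}\in U^n$;
\item the symmetric \emph{kernel} $Q(u,v)=\Pr(Y_2=v\mid Y_1=u)$ has $\lambda(Q)<1$.
\end{itemize}
Let $d_Q$ be the distance in the graph that joins $u\neq v$ when $Q(u,v)>0$, and let $W_Q$ be its Wasserstein distance. We set
\[
\mathrm{cost}(Y)=\max_{\mathbf{u}:\,w(\mathbf{u})>0}\ \min_{\nu\in\mathscr{P}(U)}\sum_{i=1}^nW_Q(Q(u_i,\cdot),\nu).
\]
\end{definition}

\begin{lemma}\label{lem:blowup}
Let $n\geq3$, and let $s$ be a prime that is sufficiently large in terms of $n$ and $C$. For every $n$-pattern $Y$ of height $C$ on $U$, there is a regular $n$-uniform hypergraph $H$ on $U\times\F_s$, of degree at most $nCs$, such that
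\[
\lambda(H)\leq\max\Big\{\lambda(Q),\frac1{s-1}\Big\}\qquad\text{and}\qquad W(E)\leq\mathrm{cost}(Y)+\frac{2n}{s}\quad\text{for all }E\in\E.
\]
\end{lemma}
\begin{proof}
The affine group of $\F_s$ is $2$-transitive and has order $s(s-1)$. Each of its orbits on $n$-subsets of $\F_s$ therefore covers all pairs equally often, and at most $n(n-1)$ times. There are at least $\binom sn/(s(s-1))$ orbits, and this number tends to infinity with $s$ because $n\geq3$. For large $s$ we can thus choose distinct orbits $\mathcal{O}_1,\dots,\mathcal{O}_C$ that all cover each pair the same number $b$ of times.

Note that $w$ is symmetric and $w\leq C$. Declare $\{(u_1,t_1),\dots,(u_n,t_n)\}$ to be a hyperedge if the $t_i$ are distinct and
\[
\{t_1,\dots,t_n\}\in\mathcal{O}_j\quad\text{for some }j\leq w(u_1,\dots,u_n).
\]
For $t\neq t'$, the number of hyperedges through $(u,t)$ and $(v,t')$ is
\[
\sum_{j=1}^C b\,\big|\{(u_3,\dots,u_n):w(u,v,u_3,\dots,u_n)\geq j\}\big|=bC\,Q(u,v).
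\]
Hence every degree equals $bC(s-1)/(n-1)\leq nCs$, and
\[
m_{(u,t)}(v,t')=Q(u,v)\,\frac{1_{\{t'\neq t\}}}{s-1}.
\]
The eigenvalues of this walk are $\theta$ and $-\theta/(s-1)$, for $\theta$ an eigenvalue of $Q$. This proves the spectral bound and shows that $H$ is connected.

For $\mu\in\mathscr{P}(U)$, let $\tilde\mu$ be the product of $\mu$ with the uniform measure on $\F_s$. A path of length $k=d_Q(u,v)$ from $u$ to $v$ lifts to a path from $(u,t)$ to $(v,t+k)$. It follows that $W(\tilde\mu,\tilde\nu)\leq W_Q(\mu,\nu)$. Next let $\mu=Q(u,\cdot)$. We can turn $m_{(u,t)}$ into $\tilde\mu$ by moving a total mass $1/s$ inside the fibers $\{v\}\times\F_s$. Two vertices of a fiber have a common neighbor, so $W(m_{(u,t)},\tilde\mu)\leq2/s$. The bound on $W(E)$ now follows from \eqref{eq:sandwich}, applied with the measure $\tilde\nu$ for a minimizing $\nu$.
\end{proof}

\begin{theorem}\label{thm:construction}
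Let $1\leq r\leq n-2$ and $\eps>0$. There is a sparse family of regular $n$-uniform hypergraphs with $\lambda(H)\leq\ell_r+\eps$ and $\kappa(E)\geq K_r$ for every hyperedge $E$.
\end{theorem}
\begin{proof}
We may assume $\ell_r+\eps<1$. Fix a prime $p\equiv1\pmod4$ with $5/p\leq\eps$. Let $G$ be one of the $(p+1)$-regular graphs of Proposition~\ref{prop:LPS}, with vertex set $U$ and walk matrix $T$. Put
\[
\gamma=\frac{1-\ell_r}{(p+1)^2},\qquad\delta=\frac\gamma6.
\]
Generate a list of $n$ vertices as follows, and let $Y$ be this list in uniformly random order.
\begin{itemize}
\item With probability $1-\delta$, choose a uniform vertex of $G$ and independent uniform neighbors $u_0,\dots,u_{n-r}$ of it. List $u_0$ exactly $r$ times and each other $u_i$ once.
\item With probability $\delta$, choose a uniform $u$ and then $v\sim T^6(u,\cdot)$. List $u$ exactly $n-1$ times and $v$ once.
\end{itemize}
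The lists of the second kind shorten distances while barely changing the walk. All probabilities are integer multiples of $1/(C|U|)$ for some $C$ depending only on $n$, $r$ and $p$. The kernel is $Q=(1-\delta)Q_0+\delta Q_1$, where
\[
Q_0=\ell_rI+(1-\ell_r)T^2,\qquad Q_1=\Big(1-\frac2n\Big)I+\frac2nT^6.
\]
Thus $\lambda(Q)\leq\ell_r+4/p+\delta\leq\ell_r+\eps$, and $Y$ is a pattern of height $C$.

Call two vertices \emph{$j$-linked} if a walk of length exactly $j$ in $G$ joins them. Such vertices are also $(j+2)$-linked, so $d_Q(u,v)\leq1$ exactly when $u$ and $v$ are $6$-linked. In that case the supports of $Q_1(u,\cdot)$ and $Q_1(v,\cdot)$ have all mutual distances at most $3$, and therefore
\begin{equation}\label{eq:perturb}
W_Q(Q(u,\cdot),Q(v,\cdot))\leq W_Q(Q_0(u,\cdot),Q_0(v,\cdot))+\frac\gamma2.
\end{equation}
Observe also that each point in the support of $Q_0(u,\cdot)$ is $2$-linked to $u$.

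In a list of the first kind, $u_0$ and $u_i$ are $2$-linked. Each point in the support of $Q_0(u_0,\cdot)$ is then $6$-linked to each point in the support of $Q_0(u_i,\cdot)$. Both measures give mass at least $\gamma$ to $u_0$, so their $W_Q$-distance is at most $1-\gamma$. Taking $\nu=Q(u_0,\cdot)$ and using \eqref{eq:perturb}, we see that this list costs at most $(n-r)(1-\gamma/2)$.

In a list of the second kind, points in the supports of $Q_0(u,\cdot)$ and $Q_0(v,\cdot)$ are $10$-linked, hence at distance at most $2$. Since $Q_0(u,u)$ and $Q_0(v,v)$ are at least $\gamma$, we can put mass $\gamma$ on the pair $(u,v)$, whose distance is at most $1$. The two measures are therefore within $2-\gamma$. With $\nu=Q(u,\cdot)$, this list costs at most $2-\gamma/2$.

As $n-r\geq2$, we conclude that $\mathrm{cost}(Y)\leq n-r-\gamma/2$. Apply Lemma~\ref{lem:blowup} with a fixed large $s$ such that $2n/s\leq\gamma/2$ and $1/(s-1)\leq\eps$. Then $\lambda(H)\leq\ell_r+\eps$ and $W(E)\leq n-r$, which means $\kappa(E)\geq K_r$. The degree bound does not depend on $|U|$, so letting $|U|\to\infty$ gives a sparse family.
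\end{proof}

Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:main}(ii). For (i), fix $K\in[0,1)$ and take $r=1+\lceil(n-1)K\rceil$. Then $K_r\geq K$, we have $r\leq n-2$ for large $n$, and $\ell_r\to K^2$ as $n\to\infty$ by \eqref{eq:nodes}. By \eqref{eq:meanoverlap}, the same hypergraphs show that the square root in Theorem~\ref{thm:overlap} is optimal among bounds independent of $n$.

\section{Expansion at the Critical Curvature}
\label{sec:critical}
We now consider $K_{n-1}=(n-2)/(n-1)$, at which $W(E)=1$. The preceding construction stops working here, since it bounds the cost of a list of the second kind only by about $2$. In fact the obstruction known for graphs takes over.

\begin{lemma}\label{lem:critical}
If every hyperedge in a sparse family of $n$-uniform hypergraphs has curvature at least $K_{n-1}$, then $\lambda(H_j)\to1$.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, adjacent vertices satisfy $W(m_x,m_y)\leq1$. Proposition~\ref{prop:MS} therefore applies to $L=(I+P)/2$, and $L_{\min}\geq1/(2n\Delta)$ if $\Delta$ bounds the degrees. A ball of radius $t$ has at most $(n\Delta)^t$ vertices, so Lemma~\ref{lem:level} with $A=L^t$ gives
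\[
1-\sqrt{\frac{20n\Delta}{t+1}}\leq\lambda(H_j)+\frac{2\Delta(n\Delta)^t}{N}.
\]
Let $j\to\infty$ and then $t\to\infty$.
\end{proof}

To approach the critical curvature from below, we superpose many Ramanujan graphs on one group. Their generating sets commute with one another. This classical fact underlies the Ramanujan cubical complexes of \cite{JordanLivne,RSV}, and we include its short proof.

\begin{theorem}\label{thm:graphs}
For every $\eps>0$ there is a sparse family of regular simple graphs with $\lambda(G)\leq\eps$ and $W(m_x,m_y)\leq1+\eps$ on every edge $\{x,y\}$.
\end{theorem}
\begin{proof}
Let $p\neq p'$ be primes congruent to $1$ modulo $4$. We first check that multiplication $S_p\times S_{p'}\to S_{pp'}$ is a bijection. Both sets have $(p+1)(p'+1)$ elements, so injectivity suffices. If $\alpha_1\beta_1=\pm\alpha_2\beta_2$, then $p'\bar\alpha_2\alpha_1=\pm p\,\beta_2\bar\beta_1$. Hence $\bar\alpha_2\alpha_1/p$ is an integer quaternion of norm $1$ with odd real part. It equals $\pm1$, which gives $\alpha_1=\pm\alpha_2$ and $\beta_1=\pm\beta_2$.

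Now fix $\alpha\in S_p$. For each $\beta\in S_{p'}$ there are unique $\beta'\in S_{p'}$ and $\alpha'\in S_p$ with
\begin{equation}\label{eq:square}
\alpha\beta=\pm\beta'\alpha'.
\end{equation}
The map $\beta\mapsto\beta'$ is a permutation of $S_{p'}$. Indeed, \eqref{eq:square} gives $\beta\,\overline{\alpha'}=\pm\bar\alpha\beta'$, so $\beta'$ determines $\beta$ by unique factorization.

Let $p_1,\dots,p_k$ be the primes congruent to $1$ modulo $4$ in $[h,2h]$. By the prime number theorem for arithmetic progressions, we can fix $h$ so that $4/k\leq\eps$ and $2/\sqrt h\leq\eps$. Let $q\equiv1\pmod{4p_1\cdots p_k}$ be a large prime, and let $G$ be the Cayley graph of $\mathrm{PSL}_2(\F_q)$ with respect to the image of $S_{p_1}\cup\dots\cup S_{p_k}$. These quaternions are nonreal and pairwise nonproportional over $\mathbb{Q}$. For large $q$ their images are therefore distinct and different from the identity, and $G$ is simple of degree $D=\sum_i(p_i+1)$. Proposition~\ref{prop:LPS} yields
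\[
\lambda(G)\leq\frac1D\sum_i2\sqrt{p_i}\leq\frac2{\sqrt h}\leq\eps.
\]

Consider an edge $\{g,g\alpha\}$ with $\alpha\in S_{p_i}$. We match the neighbors of $g\alpha$ bijectively with those of $g$. For $\beta\in S_{p_j}$ with $j\neq i$, match $g\alpha\beta$ with $g\beta'$; these are adjacent by \eqref{eq:square}. For $\beta\in S_{p_i}$, match $g\alpha\beta$ with $g\beta$, at distance at most $3$. Consequently
\[
W(m_g,m_{g\alpha})\leq1+\frac{2(p_i+1)}{D}\leq1+\frac4k\leq1+\eps.
\]
The degree $D$ does not depend on $q$, so letting $q\to\infty$ gives a sparse family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Lemma~\ref{lem:critical} covers $K\geq K_{n-1}$. Let $K<K_{n-1}$. For $n=2$, Theorem~\ref{thm:graphs} gives $\Lambda_2(K)\leq0$. For $n\geq3$, take a graph $G$ from that theorem, with $\eps<1$, degree $D$ and walk matrix $T$. Choose a uniform oriented edge $(u,v)$, and list $n-1$ copies of $u$ and one copy of $v$ in random order. This is a pattern of height $nD$ with kernel $Q=(1-2/n)I+(2/n)T$, and $d_Q$ is the distance of $G$. The choice $\nu=Q(u,\cdot)$ shows that its cost is at most $1+\eps$. With $s$ large, Lemma~\ref{lem:blowup} gives a sparse family satisfying
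\[
\lambda(H)\leq1-\frac2n+\eps,\qquad\kappa(E)\geq K_{n-1}-\frac{2\eps}{n-1}.
\]
Since $\eps$ is arbitrary, $\Lambda_n(K)\leq1-2/n$. Finally, for all $n\geq2$ we have $\Lambda_n(K)\geq\phi_n(K)$, and $\phi_n(K)\to\ell_{n-1}=1-2/n$ as $K\uparrow K_{n-1}$.
\end{proof}

\begin{remark}[Diameter]
The same number is the threshold for a Bonnet--Myers theorem on $n$-uniform hypergraphs. Suppose all curvatures are at least $K>K_{n-1}$, and put $\eta=(n-1)(K-K_{n-1})$. By \eqref{eq:sandwich}, Ollivier's argument \cite{Ollivier} gives $d(x,y)-2\leq W(m_x,m_y)\leq(1-\eta)d(x,y)$, so the diameter is at most $2/\eta$. For $K<K_{n-1}$, the sparse families above have unbounded diameter.
\end{remark}

\begin{remark}[Graphs]
Salez \cite[Theorem 2]{Salez} excludes expanders of curvature at least $-\eps$, for an $\eps>0$ that depends on the degree and the spectral gap. He uses the lazy walk, for which the transport bound in Theorem~\ref{thm:graphs} also holds, by convexity. Thus his $\eps$ cannot be chosen independently of the degree, even when the spectral gap is nearly maximal.
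\end{remark}

\section{Examples}
\label{sec:examples}
The hypergraphs of Section~\ref{sec:extremal} have large degrees, and pairs of vertices lie in many common hyperedges. Two examples show that positively curved expanders can exist without either feature. Both start from an expander family of $3$-regular simple graphs $G$ (see \cite{HLW}) and use the following standard comparison.

\begin{lemma}\label{lem:compare}
Let $H$ range over a sparse family, and suppose that for each $H$ there is an injection $\psi:V(G)\to V(H)$ from one of these graphs $G$. Assume that images of adjacent vertices are at uniformly bounded distance, and that every vertex of $H$ is at uniformly bounded distance from the image. Then the hypergraphs $H$ form an expander family.
\end{lemma}
\begin{proof}
For $f:V(H)\to\mathbb{R}$, let $\mathcal{D}(f)=\sum_{x\sim y}(f(x)-f(y))^2$, and let $a$ be the mean of $f\circ\psi$. With constants depending only on the families,
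\[
\sum_x(f(x)-a)^2\lesssim\mathcal{D}(f)+\sum_u(f(\psi u)-a)^2\lesssim\mathcal{D}(f)+\sum_{u\sim v}(f(\psi u)-f(\psi v))^2\lesssim\mathcal{D}(f).
\]
The middle step is the spectral gap of $G$. The other two telescope along paths of bounded length, and each adjacent pair is used a bounded number of times. Finally, $\sigma(x)$ and the nonzero values of $\sigma(x)P(x,y)$ are all comparable to $1/N$, so this inequality gives a uniform spectral gap.
\end{proof}

\begin{example}[Hyperpaths]
Following \cite{AGE}, a \emph{hyperpath} is a hypergraph with all degrees at most $2$. Let $E$ have $n$ vertices, of which $\beta$ have degree one. For linear hyperpaths with $n\geq3$ and $\beta<n$, Theorem~2 of \cite{AGE} states that $\kappa(E)\geq-(n-\beta-2)/(2(n-1))$, which can be close to $-1/2$. In fact the curvature is never negative.
\end{example}

\begin{theorem}\label{thm:hyperpath}
In every hyperpath,
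\[
\kappa(E)\geq\frac{\beta(n-2)}{n(n-1)}.
\]
For $\beta=0$ the bound is attained for every $n\geq2$.
\end{theorem}
\begin{proof}
Let $\nu$ be uniform on $E$. If $d_x=1$, then $W(m_x,\nu)=1/n$. If $d_x=2$, move to $x$ the half of $m_x$ contributed by the other hyperedge, at cost $1/2$. Then spread the excess $1/2-1/n$ over $E\setminus\{x\}$. This shows $W(m_x,\nu)\leq1-1/n$, and \eqref{eq:sandwich} gives $W(E)\leq n-1-\beta(n-2)/n$.

For equality, take a connected $n$-regular graph of girth at least $6$. Use its edges as vertices and its stars as hyperedges. In any coupling for a hyperedge $E$, let $B$ be the number of walkers that leave $E$, so that $\mathbb{E}B=n/2$. By the girth condition, these $B$ walkers are pairwise at distance $3$. Gathering at one of their positions costs at least $3(B-1)+(n-B)\geq2B-1$. Any other vertex is adjacent to at most one of them, so gathering there also costs at least $2B-1$. Hence $W(E)\geq n-1$.
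\end{proof}

For $n\geq4$, assign to each vertex $u$ of the $3$-regular expander $G$ the hyperedge made of its three edges and $n-3$ new vertices. Lemma~\ref{lem:compare} applies, with $\psi(u)$ one of the new vertices. We obtain linear expanders of maximum degree $2$ whose curvature is at least $(n-2)(n-3)/(n(n-1))$.

\begin{remark}
Let $n\geq3$ and $\beta=n-1$, let $x\in E$ have degree two, and let $y$ be another vertex of $E$. Then $m_x(N(x)\cap N(y))=\frac{n-2}{2(n-1)}$, whereas $\kappa(E)\geq\frac{n-2}{n}$. So the inequality $\kappa(E)\leq m_x(N(x)\cap N(y))$, which is inferred from Theorem~1 in \cite{AGE} without the normalization by $n-1$, fails for every $n\geq3$. Theorem~\ref{thm:overlap} can be used in its place.
\end{remark}

\begin{example}[Linear hypergraphs]
In a linear uniform hypergraph, $m_x$ is the uniform measure on $N(x)$, so no weights can be encoded. Even so, the threshold for expansion does not move.
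\end{example}

\begin{theorem}
For $n\geq2$, an expander family of linear $n$-uniform hypergraphs with all curvatures at least $K$ exists if and only if $K<(n-2)/(n-1)$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:critical}, and existence for $n=2$ is Theorem~\ref{thm:graphs}. Let $n\geq3$. By Wilson's theorem \cite{Wilson}, for arbitrarily large $s$ there is a system of $n$-element blocks on a set $X$ of $s$ points that covers each pair exactly once.

We greedily choose distinct blocks $B_{x,a}\ni x$, for $x\in X$ and $a\in\{1,2,3\}$. Call a point \emph{full} once it lies in $6n^2$ chosen blocks; at most $s/(2n)$ points are ever full. Let $B_{x,a}$ be an unused block through $x$ with no full point other than possibly $x$. Under this rule no point lies in more than $6n^2+3$ chosen blocks. The $(s-1)/(n-1)$ blocks through $x$ meet only at $x$, so at most $s/(2n)+6n^2+3$ of them are forbidden. The choice is therefore possible for large $s$.

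Place a copy of the block system on each fiber $\{u\}\times X$, for $u\in V(G)$, and orient the edges of $G$ arbitrarily. If $u\to v$ is the $a$th edge leaving $u$, then for each $x\in X$ modify the copy of $B_{x,a}$ over $u$, replacing one vertex other than $(u,x)$ by $(v,x)$. A pair inside a fiber is still covered at most once, and a pair $(u,y),(v,x)$ can be covered only by this modified block. The hypergraph is thus linear.

Each vertex has lost or gained $O_n(1)$ neighbors. For large $s$, each fiber therefore has diameter at most $2$, and $W(m_{(u,x)},\nu_u)=O_n(1/s)$, where $\nu_u$ is uniform on the fiber over $u$. If $u\to v$, then $(u,x)$ and $(v,x)$ are adjacent for every $x$, so $W(\nu_u,\nu_v)\leq1$. Every hyperedge has all but at most one of its vertices in a single fiber, and \eqref{eq:sandwich} gives $W(E)\leq1+O_n(1/s)$. Fix $s$ so large that all curvatures are at least $K$. Lemma~\ref{lem:compare}, with $\psi(u)=(u,x_0)$ for a fixed $x_0\in X$, completes the proof.
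\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}
A lower bound $K\in[0,1)$ on the multi-marginal curvature limits the spectral gap of a sparse family of hypergraphs to $1-K^2$, and this cannot be improved. For $n$-uniform hypergraphs, the value that separates expanders from hypergraphs of bounded diameter is $(n-2)/(n-1)$.

Three questions remain open. First, for fixed $n\geq3$ we have not determined $\Lambda_n$ strictly between consecutive points $K_r$ below the threshold. There, monotonicity and Theorem~\ref{thm:main} give $\phi_n(K)\leq\Lambda_n(K)\leq\phi_n(K)+2/n$. Second, our degrees grow as the optimum is approached, and we do not know the best eigenvalue for a prescribed degree. Third, for linear hypergraphs we have found the threshold but not the optimal spectral gap below it.

\begin{thebibliography}{99}
\bibitem{Ollivier} Y. Ollivier, ``Ricci curvature of Markov chains on metric spaces,'' \emph{J. Funct. Anal.}, vol. 256, pp. 810--864, 2009.
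\bibitem{Survey} Y. Ollivier, ``A survey of Ricci curvature for metric spaces and Markov chains,'' in \emph{Probabilistic Approach to Geometry}, Adv. Stud. Pure Math., vol. 57, 2010.
\bibitem{Salez} J. Salez, ``Sparse expanders have negative curvature,'' \emph{Geom. Funct. Anal.}, vol. 32, 2022. Numbering follows arXiv:2101.08242.
\bibitem{MS} F. M\"unch and J. Salez, ``Mixing time and expansion of non-negatively curved Markov chains,'' \emph{J. \'Ec. polytech. Math.}, vol. 10, 2023. Numbering follows arXiv:2206.08294.
\bibitem{AGE} S. Asoodeh, T. Gao, and J. Evans, ``Curvature of hypergraphs via multi-marginal optimal transport,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 1180--1185. Numbering follows arXiv:1803.08584.
\bibitem{IKTU} M. Ikeda, Y. Kitabeppu, Y. Takai, and T. Uehara, ``Coarse Ricci curvature of hypergraphs and its generalization,'' arXiv:2102.00698, 2021.
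\bibitem{Akamatsu} T. Akamatsu, ``A new transport distance and its associated Ricci curvature of hypergraphs,'' arXiv:2105.06710, 2021.
\bibitem{TZ} Y. Tian and L. Zhao, ``Lin-Lu-Yau Ricci curvature on hypergraphs,'' arXiv:2507.04109, 2025.
\bibitem{CDR} C. Coupette, S. Dalleiger, and B. Rieck, ``Ollivier-Ricci curvature for hypergraphs: A unified framework,'' in \emph{Proc. ICLR}, 2023.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, pp. 261--277, 1988.
\bibitem{CE} G. Carlier and I. Ekeland, ``Matching for teams,'' \emph{Econom. Theory}, vol. 42, pp. 397--418, 2010.
\bibitem{JL} J. Jost and S. Liu, ``Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs,'' \emph{Discrete Comput. Geom.}, vol. 51, pp. 300--322, 2014.
\bibitem{JordanLivne} B. W. Jordan and R. Livn\'e, ``The Ramanujan property for regular cubical complexes,'' \emph{Duke Math. J.}, vol. 105, pp. 85--103, 2000.
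\bibitem{RSV} N. Rungtanapirom, J. Stix, and A. Vdovina, ``Infinite series of quaternionic 1-vertex cube complexes, the doubling construction, and explicit cubical Ramanujan complexes,'' \emph{Internat. J. Algebra Comput.}, vol. 29, 2019.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, pp. 439--561, 2006.
\bibitem{Wilson} R. M. Wilson, ``An existence theory for pairwise balanced designs, III: Proof of the existence conjectures,'' \emph{J. Combin. Theory Ser. A}, vol. 18, pp. 71--79, 1975.
\end{thebibliography}

\end{document}
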